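# A short proof of the calibration criterion for Transductive Confidence Machine with limited feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that randomised Transductive Confidence Machine receives labels, possibly delayed, only at steps $n_1<n_2<\cdots$. Nouretdinov and Vovk showed that calibration in probability is guaranteed exactly when $n_k/n_{k-1}\to1$. This paper gives a short self-contained proof of their theorem. Sufficiency follows from one inequality: if a prediction involves $r$ examples that were not involved in an earlier prediction, the covariance of the two errors is at most $1/\sqrt r$. Necessity follows from the fact that, in the original counterexample, the error count often stands still between two consecutive labels. The proof uses no martingales, no auxiliary predictor and no theorem on the independence of errors.

## 1 Introduction

The problem behind this paper is to predict the label $y_n$ of an object $x_n$ by a set of labels, with a prescribed frequency $\delta$ of errors. *Transductive Confidence Machine* (TCM) [7], now usually called a conformal predictor, does this by keeping the labels that do not look too strange beside the examples already seen. Vovk [8] proved that, for i.i.d. examples with all labels disclosed immediately, randomised TCM (rTCM) errs independently at different steps, each time with probability $\delta$. Its frequency of errors therefore tends to $\delta$, a property known as *calibration*.

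If labels are missing or late, one training set serves for many predictions, and the errors can be strongly dependent. Nouretdinov and Vovk [5] determined how much feedback is needed for calibration to survive. Their criterion is Theorem 1 below; it also appears as Theorem 4.2 in [9]. Recent papers on delayed and intermittent feedback, such as [3, 10], study different algorithms, which adjust a threshold in response to past errors.

The only earlier proof of the criterion known to us is that of [5]. For sufficiency, it runs a second predictor, the "ghost rTCM" of [6], on the labelled examples and applies the independence theorem of [8] to it. The result is carried over to the real predictor by means of two sequences of conditional error probabilities, three applications of a martingale inequality, and a lemma on sums of squared gaps. For necessity, it estimates the conditional error probabilities in an example based on parity and uses the martingale inequality again.

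Here we bound the covariance of two errors directly. Take the examples involved in the later prediction and let each in turn be the test example. The resulting error probabilities are exchangeable and have a constant sum, so they are non-positively correlated, and an average of many of them is close to $\delta$. The earlier error cannot distinguish between the examples that it does not involve, so in the covariance the later error may be replaced by such an average. This argument, Lemma 1, takes the place of all the tools listed above, including the independence theorem.

Its ingredients are standard. The constant sum is the calculation behind the exact validity of a single rTCM prediction (see [8] or [1, Theorem 9.3]), and we repeat it below. Averaging over the choice of the test example is the familiar leave-one-out device (see, e.g., [4]). The sign of the correlation is found as in sampling without replacement. For necessity we keep the example of [5] and change only its analysis; a related modular construction is used by Bian and Barber [2].

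## 2 Randomised TCM

Our definitions are those of [5]. The *examples* $z_i=(x_i,y_i)$ belong to a product $\mathbf Z=\mathbf X\times\mathbf Y$ of measurable spaces and are drawn independently from a distribution $P$. The random numbers $\theta_1,\theta_2,\dots$ are uniform on $[0,1]$, mutually independent, and independent of the examples. The symbols $\mathbb P$ and $\mathbb E$ refer to both sources of randomness.

An rTCM is specified by a measurable function

$$f(\zeta_1,\dots,\zeta_k)=(\alpha_1,\dots,\alpha_k)$$

that assigns real *scores* to the terms of any finite sequence of examples. It must be *symmetric*: permuting the examples permutes their scores in the same way.

Fix a *significance level* $\delta\in(0,1)$. Given training examples $\zeta_1,\dots,\zeta_{k-1}$ at step $n$, the machine tries each label $y$ by setting $\zeta_k=(x_n,y)$ and computing the scores. Its prediction $Y_n$ is the set of those $y$ for which

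$$\#\{j:\alpha_j>\alpha_k\}+\theta_n\,\#\{j:\alpha_j=\alpha_k\}>k\delta .$$

The *error* $e_n$ is the indicator of the event $y_n\notin Y_n$.

## 3 Restricted TCM and the criterion

Let $N=\{n_1<n_2<\cdots\}$ be an infinite set of positive integers, and put $n_0=0$. A *teaching schedule* is an injective function $\mathcal L:N\to\mathbb N$ with $\mathcal L(n)\le n$; the label $y_{\mathcal L(n)}$ becomes known once step $n\in N$ is over. We call the steps $n_{k-1}<n\le n_k$ the *$k$th block*. Throughout this block the *$\mathcal L$-restricted rTCM* uses the training examples $z_{\mathcal L(n_1)},\dots,z_{\mathcal L(n_{k-1})}$. It is *calibrated in probability* if, for all $P$ and $\delta$,

$$\frac{e_1+\dots+e_n}{n}\to\delta\quad\text{in probability.}$$

**Theorem 1 (Nouretdinov and Vovk [5])** *The following holds for every teaching schedule $\mathcal L$ with domain $\{n_1<n_2<\cdots\}$.*

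- *If $n_k/n_{k-1}\to1$, then all $\mathcal L$-restricted rTCMs are calibrated in probability.*
- *Otherwise, some $\mathcal L$-restricted rTCM fails to be calibrated in probability.*

Both halves of the proof use the following notation. For $n$ in the $k$th block, let

$$I_n=\{\mathcal L(n_1),\dots,\mathcal L(n_{k-1}),\,n\}\subseteq\{1,\dots,n\}.$$

This set has exactly $k$ elements, since $\mathcal L$ is injective and $\mathcal L(n_j)\le n_j<n$ for $j<k$. When discussing step $n$, we apply $f$ to the examples $z_i$, $i\in I_n$, and write $\alpha_i$ for the score of $z_i$. Then

$$e_n=1\iff\#\{j\in I_n:\alpha_j>\alpha_n\}+\theta_n\,\#\{j\in I_n:\alpha_j=\alpha_n\}\le k\delta. \tag{1}$$

In particular, $e_n$ is a function of $\theta_n$ and the examples indexed by $I_n$.

## 4 Proof of the sufficiency of $n_k/n_{k-1}\to1$

Put $\xi_n=e_n-\delta$, so that $|\xi_n|\le1$. We begin with the covariance inequality, which holds for any teaching schedule.

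**Lemma 1** *Let $m<n$, and let $r$ be the number of elements of $R=I_n\setminus I_m$. Then*

$$|\mathbb E(\xi_m\xi_n)|\le\frac1{\sqrt r}.$$

**Proof** Let $k=|I_n|$, and note that $n\in R$. For $i\in I_n$ define

$$a_i=\#\{j\in I_n:\alpha_j>\alpha_i\},\qquad b_i=\#\{j\in I_n:\alpha_j=\alpha_i\},$$

$$u_i=\frac{\text{length of }[a_i,a_i+b_i]\cap[0,k\delta]}{b_i}-\delta .$$

Then $|u_i|\le1$ and, by (1), $u_n$ is the average of $\xi_n$ over $\theta_n$. The distinct intervals $[a_i,a_i+b_i]$ tile $[0,k]$, and each is shared by exactly $b_i$ indices. The fractions therefore add up to $k\delta$, that is,

$$\sum_{i\in I_n}u_i=0. \tag{2}$$

Permuting the examples indexed by $I_n$ preserves their distribution and permutes the $u_i$ in the same way. Hence $\mathbb E(u_iu_j)$ has the same value for all $i\ne j$. This value cannot be positive, for otherwise the sum in (2) would have a positive mean square. It follows that

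$$\mathbb E\Bigl(\Bigl(\sum_{i\in R}u_i\Bigr)^2\Bigr)\le\sum_{i\in R}\mathbb E(u_i^2)\le r. \tag{3}$$

Since $\xi_m$ does not involve $\theta_n$, we have $\mathbb E(\xi_m\xi_n)=\mathbb E(\xi_mu_n)$. For $i\in R$, swapping $z_i$ and $z_n$ turns $u_n$ into $u_i$, and it leaves $\xi_m$ unchanged because neither $i$ nor $n$ is in $I_m$. So $\mathbb E(\xi_m\xi_n)=\mathbb E(\xi_mu_i)$ for every $i\in R$. Averaging over $R$ and using the Cauchy–Schwarz inequality with (3), we obtain

$$|\mathbb E(\xi_m\xi_n)|=\frac1r\Bigl|\mathbb E\Bigl(\xi_m\sum_{i\in R}u_i\Bigr)\Bigr|\le\frac{\sqrt r}{r}. \qquad\blacksquare$$

Now assume that $n_k/n_{k-1}\to1$. Fix a positive integer $s$, and let $n$ lie in the $k$th block, where $k>s$. If $m\le n_{k-s}$, then $|I_m|\le k-s$, and so $|I_n\setminus I_m|\ge s$. Applying Lemma 1 to these $m$, and the trivial bound $1$ to the others, gives

$$\frac1n\sum_{m=1}^n|\mathbb E(\xi_m\xi_n)|\le\frac1{\sqrt s}+\frac{n-n_{k-s}}{n}\le\frac1{\sqrt s}+1-\frac{n_{k-s}}{n_k}.$$

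As $n\to\infty$ we have $k\to\infty$, and $n_{k-s}/n_k$, being a product of $s$ ratios that tend to $1$, tends to $1$. Since $s$ is arbitrary, $\sum_{m\le n}|\mathbb E(\xi_m\xi_n)|=o(n)$. Therefore

$$\mathbb E\bigl((\xi_1+\dots+\xi_T)^2\bigr)\le2\sum_{n=1}^T\sum_{m=1}^n|\mathbb E(\xi_m\xi_n)|=o(T^2).$$

Thus $(e_1+\dots+e_T)/T\to\delta$ in mean square, and hence in probability. This proves the first part of Theorem 1.

**Remark** The proof uses only the exchangeability of the examples. Nor does it need the training sets to be nested: each step of the $k$th block could have its own set of $k-1$ earlier indices, fixed in advance. It is not designed to give the best rate of convergence, on which Theorem 1 makes no claim; for evenly spaced feedback the estimates in [5] give a faster one.

## 5 Proof of the necessity of $n_k/n_{k-1}\to1$

Take $\mathbf X=\{0\}$ and $\mathbf Y=\{0,1\}$, with the two labels equally likely. Let the score of an example be the sum modulo $2$ of the labels of all the *other* examples. (This is the symmetric function of [5, §5], written differently.) Set $\delta=1/4$ and $S_n=e_1+\dots+e_n$.

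Let $A_k$ be the event that the $k-1$ training labels of the $k$th block have an even sum and include more than $k\delta$ zeros and more than $k\delta$ ones. For $k\ge2$ the sum is even with probability $1/2$, so $\mathbb P(A_k)\to1/2$ by the law of large numbers.

Suppose that $A_k$ occurs, and let $n$ be any step of the $k$th block. Then $\alpha_n=0$, whereas $\alpha_i=1$ for each of the more than $k\delta$ training examples with $y_i\ne y_n$. By (1), $e_n=0$. So the whole block is free of errors:

$$S_{n_k}=S_{n_{k-1}}\quad\text{on }A_k .$$

Assume that this restricted rTCM is calibrated in probability, and let $0<\varepsilon<\delta$. With probability tending to $1$, both $S_{n_k}/n_k$ and $S_{n_{k-1}}/n_{k-1}$ are within $\varepsilon$ of $\delta$. For all large $k$ this event therefore meets $A_k$, and at any point of the intersection

$$(\delta-\varepsilon)\,n_k\le S_{n_k}=S_{n_{k-1}}\le(\delta+\varepsilon)\,n_{k-1}.$$

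Hence $1<n_k/n_{k-1}\le(\delta+\varepsilon)/(\delta-\varepsilon)$ for all large $k$. Since $\varepsilon$ is arbitrary, $n_k/n_{k-1}\to1$. This proves the second part of Theorem 1.
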